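\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\W}{\mathscr{W}}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[The feedback theorem for positive systems]{A short proof of the feedback theorem for positive regular linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct proof of El Gantouh's feedback theorem for positive $L^p$-well-posed strongly regular systems on Banach lattices, $1\le p<\infty$. Under a positive admissible feedback, the closed-loop system is again positive, well-posed and strongly regular, and its operators are given by the familiar finite-dimensional formulas. The original proof rests on the general feedback theory of Weiss and Staffans. Ours uses the Laplace transform of the trajectories and one elementary inequality between positive operators, and it quotes no feedback, perturbation or generation theorem. It also shows that three hypotheses of the original statement can be omitted: order continuity of the norm of the output space, and two spectral radius conditions. As an application, we recover a generation result for positive boundary perturbations.
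\end{abstract}

\maketitle

\section{Introduction}

We consider a linear system
\begin{subequations}\label{system}
\begin{align}
\dot z(t)&=Az(t)+Bu(t),\qquad t>0,\qquad z(0)=x,\\
y(t)&=Cz(t)+Du(t),\qquad t>0,
\end{align}
\end{subequations}
whose state $z$, input $u$ and output $y$ take values in Banach lattices $X$, $U$ and $Y$. The operator $A$ generates a $C_0$-semigroup, and $B$ and $C$ may be unbounded. The system is called positive if positive initial states and inputs produce positive states and outputs, as happens in models of transport or heat conduction.

Imposing the law $u=Ky+v$, with a new input $v$, leads formally to a system of the same kind, with operators
\begin{align*}
A^K&=A+BK(I-DK)^{-1}C, & B^K&=B(I-KD)^{-1},\\
C^K&=(I-DK)^{-1}C, & D^K&=D(I-KD)^{-1}.
\end{align*}
To justify these formulas in infinite dimensions, one has to invert $I-DK$, extend $C$ beyond $D(A)$, and compare the extrapolation spaces in which $B$ and $B^K$ take their values.

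The main result of El Gantouh's paper \cite[Theorem 4.2]{El} does this for a positive $L^p$-well-posed strongly regular system and a positive admissible feedback operator $K$. It also shows that the closed-loop system is positive. Three further hypotheses are made there:
\begin{itemize}
\item[(H1)] the norm of $Y$ is order continuous;
\item[(H2)] $r(KH_{\mu_0})<1$ for some $\mu_0>s(A)$, where $H$ is the transfer function;
\item[(H3)] $r(C_\Lambda R(\mu_1,A_{-1})B^KK)<1$ for some $\mu_1>s(A)$, where $C_\Lambda$ is the Yosida extension of $C$.
\end{itemize}
The proof in \cite{El} inverts $I-DK$ by means of (H1) and (H2). It then takes regularity and all the formulas from \cite[Theorem 7.5.3]{Staf}. Positivity comes last, from (H3) and a Neumann series for the closed-loop resolvent.

We prove positivity first and use it to obtain the rest. This gives all the conclusions of \cite[Theorem 4.2]{El} without (H1)--(H3) and without the general feedback theory (Theorem \ref{main}). The argument has three parts.
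\begin{itemize}
\item[(1)] Solving $u=Ky+v$ on consecutive time intervals gives a positive well-posed system.
\item[(2)] Its transfer function $H^K$ is therefore positive. The operators $P=H_\mu K$ and $L=I+H^K_\mu K$ satisfy $L=I+PL$, which forces
\[
0\le (n+1)P^n\le L^2 .
\]
Since $0\le DK\le P$, both $I-H_\mu K$ and $I-DK$ are invertible.
\item[(3)] Regularity and the four formulas follow from the Laplace transform of the closed-loop equations by letting the frequency tend to $+\infty$.
\end{itemize}

Let us relate this to earlier work. Feedback for well-posed systems was developed by Salamon \cite{Sal}, Weiss \cite{Weiss} and Staffans \cite[Chapter 7]{Staf}. The existence of the closed-loop system, the identities \eqref{out}--\eqref{state} and the formulas for the closed-loop operators belong to that theory, and the map $J$ that identifies the extrapolation spaces is due to Weiss. We derive what we need of them below. Boulouz, Bounit and Hadd \cite{BBH} applied feedback theory to the positivity of boundary perturbations. Barbieri and Engel \cite{BE} obtain the positivity of a perturbed semigroup from that of $(I-\F)^{-1}$, where $\F$ is the input-output map, and this is also the idea in (1). The case $D=0$, $K=I$ of the theorem, already free of (H1)--(H3), is recorded in \cite[Proposition 3.1]{EZZ}, where it is quoted from earlier work. In that case the problem of inverting $I-DK$ does not arise. Finally, it is classical that a positive operator $P$ has spectral radius less than one when $I-P$ has a positive inverse; see, e.g., \cite[Lemma 3.1]{BJVW} and \cite{GM}. Our contribution is to apply this principle to the closed-loop transfer function, and so to obtain a short and complete proof for arbitrary feedthrough.

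Section \ref{Sec2} contains the definitions and the open-loop facts that we use. The theorem is proved in Section \ref{Sec3} and applied to boundary perturbations in Section \ref{Sec4}.

\medskip
\textbf{Notations and preliminaries.}
Throughout, $X,U,Y$ are real Banach lattices, $1\le p<\infty$, and the parameters $s,\mu$ are real. Limits in $s$ are taken as $s\to+\infty$. We write $\calL$ for spaces of bounded operators, $\calL_+$ for their positive cones, $r(P)=\lim_n\|P^n\|^{1/n}$ for the spectral radius, and $\hat f$ for the Laplace transform of $f$. For operators between Banach lattices, $0\le P\le P'$ implies $\|P\|\le\|P'\|$. For bounded operators $M,S$ acting in opposite directions between two normed spaces, we have $r(SM)=r(MS)$, and multiplying out shows that
\begin{equation}\label{swap}
(I+SM)^{-1}=I-S(I+MS)^{-1}M
\end{equation}
whenever $I+MS$ has a bounded inverse.

Let $A$ generate a $C_0$-semigroup $T$ on $X$, with growth bound $\omega_0(A)$ and spectral bound $s(A)$. We denote by $X_1$ the space $D(A)$ with the graph norm, and by $X_{-1}$ the completion of $X$ for the norm $\|R(\mu,A)\cdot\|$. The extensions of $T$ and $A$ to $X_{-1}$ are $T_{-1}$ and $A_{-1}$. For $\mu>\omega_0(A)$, the operator
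\[
R_\mu:=(\mu-A_{-1})^{-1}
\]
is an isomorphism from $X_{-1}$ onto $X$, and from $X$ onto $X_1$. In particular, $D(A)=\{x\in X: A_{-1}x\in X\}$. Moreover, $sR_s\to I$ strongly on each of $X_1$, $X$ and $X_{-1}$.

\section{Positive well-posed systems}\label{Sec2}

It is convenient to state the usual definition of well-posedness in terms of trajectories; cf.\ \cite[Chapter 2]{Staf}.

\begin{definition}
An $L^p$-well-posed system $\Sigma$ is a linear map
\[
X\times L^p_{loc}(\R_+;U)\ni(x,u)\longmapsto(z,y)\in C(\R_+;X)\times L^p_{loc}(\R_+;Y)
\]
with $z(0)=x$ and the following two properties.
\begin{itemize}
\item[(W1)] For every $\tau>0$ there is $c_\tau>0$ such that
\[
\sup_{0\le t\le\tau}\|z(t)\|+\|y\|_{L^p([0,\tau];Y)}\le c_\tau\big(\|x\|+\|u\|_{L^p([0,\tau];U)}\big).
\]
\item[(W2)] For every $t\ge0$, $\Sigma$ maps $(z(t),u(t+\cdot))$ to $(z(t+\cdot),y(t+\cdot))$.
\end{itemize}
We call $(u,z,y)$ a trajectory of $\Sigma$. The system is positive if $x\ge0$ and $u\ge0$ imply $z\ge0$ and $y\ge0$.
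\end{definition}

By linearity we may write $y=\Psi x+\F u$. By (W1), the restrictions of $z$ and $y$ to $[0,\tau]$ depend only on $x$ and $u|_{[0,\tau]}$. Thus $\Psi$ and $\F$ induce bounded operators $\Psi_\tau$ on $X$ and $\F_\tau$ on $L^p([0,\tau];U)$, both with values in $L^p([0,\tau];Y)$.

The only result that our proof takes from systems theory is the standard representation of a well-posed system \cite[Section 2.5 and Chapter 4]{Staf}. It defines the operators $A,B,C$ and the transfer function $H$, and involves neither feedback nor regularity nor order.

\begin{proposition}\label{rep}
An $L^p$-well-posed system determines a $C_0$-semigroup $T$ with generator $A$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and operators $H_\mu\in\calL(U,Y)$ for $\mu>\omega_0(A)$, with the following properties. We have
\[
z(t)=T(t)x+\int_0^tT_{-1}(t-\sigma)Bu(\sigma)\,d\sigma,
\]
and $\Psi x=CT(\cdot)x$ for $x\in D(A)$. Put $Q_\mu:=R_\mu B$. If $\mu>\alpha>\omega_0(A)$ and $e^{-\alpha\cdot}u\in L^p(\R_+;U)$, then $e^{-\alpha\cdot}z$ is bounded, $e^{-\alpha\cdot}y\in L^p(\R_+;Y)$, and
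\begin{equation}\label{laplace}
\hat z(\mu)=R_\mu x+Q_\mu\hat u(\mu),\qquad \hat y(\mu)=CR_\mu x+H_\mu\hat u(\mu).
\end{equation}
Moreover,
\begin{equation}\label{difference}
H_\mu-H_s=(s-\mu)CR_sQ_\mu,\qquad s,\mu>\omega_0(A).
\end{equation}
\end{proposition}

\begin{definition}
An $L^p$-well-posed system is strongly regular, with feedthrough operator $D\in\calL(U,Y)$, if $H_s\to D$ strongly.
\end{definition}

The Yosida extension of $C$ is $C_\Lambda x:=\lim_s sCR_sx$, defined on the space $\W:=D(C_\Lambda)$ of those $x\in X$ for which this limit exists. We set
\begin{gather*}
\|x\|_{\W}:=\|x\|+\sup_{s\ge\omega}\|sCR_sx\|,\\
\W_{-1}:=(\mu-A_{-1})\W,\qquad \|w\|_{\W_{-1}}:=\|R_\mu w\|_{\W}.
\end{gather*}
Different choices of $\omega,\mu>\omega_0(A)$ give the same spaces with equivalent norms. We have $C_\Lambda\in\calL(\W,Y)$ and $X_1\subset\W\subset X\subset\W_{-1}\subset X_{-1}$.

The next lemma collects two known consequences of \eqref{difference}.

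\begin{lemma}\label{open}
Let $\Sigma$ be positive and strongly regular, and let $\mu>\max\{0,\omega_0(A)\}$. Then $0\le D\le H_s\le H_\mu$ for $s\ge\mu$. Moreover, $Q_\mu\in\calL(U,\W)$ and $C_\Lambda Q_\mu=H_\mu-D$.
\end{lemma}

\begin{proof}
Every $\xi\in U$ equals $\hat u(\mu)$ for an input $u=c\,\mathbf 1_{[0,1]}\xi$ with $c>0$. Hence \eqref{laplace} shows that $Q_\mu$, $CR_\mu$ and $H_\mu$ are positive, and likewise at $s$. By \eqref{difference}, $H_s$ decreases in $s$, which gives the inequalities. For $s\ge\mu+1$, the operator
\[
sCR_sQ_\mu=\frac{s}{s-\mu}(H_\mu-H_s)
\]
has norm at most $(\mu+1)\|H_\mu\|$, and it tends strongly to $H_\mu-D$.
\end{proof}

\begin{remark}\label{triplet}
In \cite{El} the same properties are attributed to the triplet $(A,B,C)$. Well-posedness of the triplet means that $B$ and $C$ are $L^p$-admissible and that each $\F_\tau$ is bounded, which is the content of (W1). Positivity of the triplet means that $T$, $B$, $C$ and $\F$ are positive, where $X_{-1}$ is ordered by the closure of $X_+$.

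The two notions of positivity agree. If $\Sigma$ is positive, then so are $T$, $\F$ and the strong limits $B=\lim_s sQ_s$ and $C=\lim_s sCR_s|_{D(A)}$. Conversely, if the triplet is positive, then $R_s,Q_s\ge0$. For $x,u\ge0$ and large $s$ we get $\Psi sR_sx=CT(\cdot)sR_sx\ge0$ and
\[
sR_sz(t)=T(t)sR_sx+s\int_0^tT(t-\sigma)Q_su(\sigma)\,d\sigma\ge0.
\]
Letting $s\to+\infty$ gives $z\ge0$ and $y=\Psi x+\F u\ge0$.
\end{remark}

\section{Positivity and regularity of the closed-loop system}\label{Sec3}

\begin{definition}\label{admissible}
Let $\Sigma$ be a positive $L^p$-well-posed system. An operator $K\in\calL_+(Y,U)$ is a positive admissible feedback operator for $\Sigma$ if $I-K\F_\tau$ has a positive inverse in $\calL(L^p([0,\tau];U))$ for some $\tau>0$.
\end{definition}

We first construct the closed-loop system.

\begin{lemma}\label{loop}
Let $\Sigma$ and $K$ be as in Definition \ref{admissible}. For every $x\in X$ and $v\in L^p_{loc}(\R_+;U)$, exactly one trajectory $(u,z,y)$ of $\Sigma$ satisfies $z(0)=x$ and $u=Ky+v$. The map $\Sigma^K:(x,v)\mapsto(z,y)$ is a positive $L^p$-well-posed system.
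\end{lemma}

\begin{proof}
Let $u_n$ and $v_n$ be the restrictions of $u(n\tau+\cdot)$ and $v(n\tau+\cdot)$ to $[0,\tau]$. By (W2), the equation $u=Ky+v$ is equivalent to
\[
u_n=(I-K\F_\tau)^{-1}\big(K\Psi_\tau z(n\tau)+v_n\big),\qquad n=0,1,2,\dots
\]
Here $z(n\tau)$ is a bounded positive linear function of $x,u_0,\dots,u_{n-1}$. So the recursion has a unique solution, and by induction $u_n$ is a bounded positive linear function of $x,v_0,\dots,v_n$. Hence $\Sigma^K$ is linear and positive, and satisfies (W1). Time shifts preserve the relation $u=Ky+v$, so uniqueness gives (W2).
\end{proof}

A superscript $K$ marks the objects associated with $\Sigma^K$, such as $A^K$, $R^K_\mu$, $Q^K_\mu$, $H^K_\mu$ and $\W^K_{-1}$. The following lemma turns the positivity of $\Sigma^K$ into invertibility. It is a one-sided form of the classical criterion mentioned in the introduction, proved by a counting argument familiar from the Datko--Pazy theorem.

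\begin{lemma}\label{square}
If $P$ and $L$ are positive operators on a Banach lattice and $L=I+PL$, then $r(P)<1$.
\end{lemma}

\begin{proof}
Iteration gives $L=I+P+\dots+P^n+P^{n+1}L$. Therefore
\[
0\le(n+1)P^n\le(I+P+\dots+P^n)^2\le L^2,
\]
and $\|P^n\|\le\|L\|^2/(n+1)<1$ for large $n$.
\end{proof}

We come to the feedback theorem.

\begin{theorem}\label{main}
Let $X,U,Y$ be Banach lattices and $1\le p<\infty$. Let $\Sigma$ be a positive $L^p$-well-posed strongly regular system with triplet $(A,B,C)$ and feedthrough operator $D$. Let $K\in\calL_+(Y,U)$ be a positive admissible feedback operator for $\Sigma$. Then $r(DK)=r(KD)<1$, and the following assertions hold.
\begin{itemize}
\item[(i)] The system $\Sigma^K$ is positive, $L^p$-well-posed and strongly regular, with feedthrough operator $D^K=D(I-KD)^{-1}$.
\item[(ii)] $D(C^K_\Lambda)=D(C_\Lambda)$ with equivalent norms, and $C^K_\Lambda=(I-DK)^{-1}C_\Lambda$.
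\item[(iii)] For $w\in\W_{-1}$, the limit $Jw:=\lim_s sR_sw$ exists in $X^K_{-1}$. The map $J$ is an isomorphism from $\W_{-1}$ onto $\W^K_{-1}$, and it is the identity on $X$. Identifying these two spaces by $J$, we have $B,B^K\in\calL(U,\W_{-1})$ and
\[
B^K=B(I-KD)^{-1}.
\]
\item[(iv)] The closed-loop generator is given by
\begin{align*}
A^Kx&=A_{-1}x+BK(I-DK)^{-1}C_\Lambda x,\\
D(A^K)&=\{x\in D(C_\Lambda):\ A_{-1}x+BK(I-DK)^{-1}C_\Lambda x\in X\}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{loop}, $\Sigma^K$ is positive and $L^p$-well-posed.

\smallskip
\emph{Step 1: the transformed equations.}
Let $\mu>\alpha>\max\{0,\omega_0(A),\omega_0(A^K)\}$. Given $x\in X$ and $\xi\in U$, choose a compactly supported input $v$ with $\hat v(\mu)=\xi$, and take the trajectory of Lemma \ref{loop}. Proposition \ref{rep} for $\Sigma^K$ gives $e^{-\alpha\cdot}y\in L^p$, and hence $e^{-\alpha\cdot}u\in L^p$. So \eqref{laplace} applies to both systems:
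\begin{align*}
\hat z(\mu)&=R^K_\mu x+Q^K_\mu\xi=R_\mu x+Q_\mu\big(\xi+K\hat y(\mu)\big),\\
\hat y(\mu)&=C^KR^K_\mu x+H^K_\mu\xi=CR_\mu x+H_\mu\big(\xi+K\hat y(\mu)\big).
\end{align*}
For $x=0$, the second line says that $H^K_\mu=H_\mu+H_\mu KH^K_\mu$. Thus $L:=I+H^K_\mu K$ satisfies $L=I+H_\mu KL$. As $\Sigma^K$ is positive, so are $H^K_\mu$ and $L$. Lemmas \ref{open} and \ref{square} now yield
\[
r(DK)\le r(H_\mu K)<1 .
\]
Put $E_\mu:=(I-H_\mu K)^{-1}$, $E:=(I-DK)^{-1}$ and $S_\mu:=Q_\mu KE_\mu$. The second line gives $\hat y(\mu)=E_\mu(CR_\mu x+H_\mu\xi)$. Comparing the terms in $x$ and in $\xi$, we find
\begin{align}
C^KR^K_\mu&=E_\mu CR_\mu, & H^K_\mu&=E_\mu H_\mu,\label{out}\\
R^K_\mu&=R_\mu+S_\mu CR_\mu, & Q^K_\mu&=Q_\mu+S_\mu H_\mu,\label{state}
\end{align}
where the identities on the left hold on $X$. They are valid for every $\mu>\alpha$, and from now on we fix one such $\mu$.

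\smallskip
\emph{Step 2: proof of} (i) \emph{and} (ii).
For $s\ge\mu$ we have $0\le H_sK\le H_\mu K$, so the Neumann series give $0\le E_s\le E_\mu$. Hence the operators $E_s$ are uniformly bounded, and
\[
E_s-E=E_s(H_s-D)KE\longrightarrow0\quad\text{strongly}.
\]
By \eqref{out}, $H^K_s=E_sH_s$ tends strongly to $ED=D(I-KD)^{-1}$. This proves (i).

The inverses $E_s^{-1}=I-H_sK$ are also uniformly bounded, and tend strongly to $E^{-1}$. Therefore the identity
\[
sC^KR^K_sx=E_s\,(sCR_sx),\qquad x\in X,
\]
shows that $\W^K=\W$ with equivalent norms and that $C^K_\Lambda=EC_\Lambda$. This proves (ii).

\smallskip
\emph{Step 3: proof of} (iii) \emph{and} (iv).
By Lemma \ref{open}, the operator $N:=I+S_\mu C_\Lambda$ is bounded on $\W$, and
\[
I+C_\Lambda S_\mu=I+(H_\mu-D)KE_\mu=E^{-1}E_\mu .
\]
By \eqref{swap}, $N$ is an automorphism of $\W$, with $N^{-1}=I-Q_\mu KEC_\Lambda$.

Let $w\in\W_{-1}$ and $x:=R_\mu w\in\W$. Applying \eqref{state} to $sR_sw\in X$ gives
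\[
R^K_\mu(sR_sw)=sR_sx+S_\mu(sCR_sx)\longrightarrow Nx\quad\text{in }X.
\]
This means that $Jw$ exists in $X^K_{-1}$ and that
\begin{equation}\label{J}
J=(\mu-A^K_{-1})\,N\,R_\mu\quad\text{on }\W_{-1}.
\end{equation}
So $J$ is a composition of isomorphisms $\W_{-1}\to\W\to\W^K\to\W^K_{-1}$. It is the identity on $X$, because $sR_s\to I$ strongly on $X$.

By Lemma \ref{open}, $B\in\calL(U,\W_{-1})$. From \eqref{state} we get $Q^K_\mu K=Q_\mu K(I+E_\mu H_\mu K)=S_\mu$, and hence
\[
NQ_\mu=Q_\mu+S_\mu(H_\mu-D)=Q^K_\mu(I-KD).
\]
By \eqref{J}, this says that $JB=B^K(I-KD)$, which proves (iii).

Finally, let $x\in\W$, and apply \eqref{J} to $(\mu-A_{-1})N^{-1}x=\mu x-A_{-1}x-BKEC_\Lambda x$. Since $Jx=x$, we obtain
\[
A^K_{-1}x=J\big(A_{-1}x+BKEC_\Lambda x\big).
\]
As $J$ is injective and is the identity on $X$, we have $Jw\in X$ if and only if $w\in X$. Since $D(A^K)\subset\W^K=\W$, assertion (iv) follows.
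\end{proof}

\begin{remark}
(a) Theorem \ref{main} contains \cite[Theorem 4.2]{El}. The equality $\W^K_{-1}=\W_{-1}$ stated there compares subspaces of two different completions of $X$, and (iii) makes the usual identification explicit.

(b) Hypothesis (H1) has not been used, and (H2) and (H3) hold automatically for all large $\mu$. For (H2), this is Step 1. The operator in (H3) is $P=(H_\mu-D)KE\ge0$, and Lemma \ref{square} applies to it with $L=I+(H_\mu-D)KE_\mu=E^{-1}E_\mu$.

(c) The condition $K\ge0$ is not written out in \cite[Definition 4.5]{El}, but it is used in the proof given there, and it cannot be dropped. Take $X=\R^2$, $U=Y=\R$, $A=0$, $B\xi=(\xi,0)$, $Cx=x_2$, $D=0$ and $K=-1$. Then $\F=0$ and (H1)--(H3) hold. However, the closed-loop semigroup maps $(0,1)$ to $(-t,1)$.

(d) It is enough to assume weak regularity, as observed in \cite[Theorem 4.1]{El}. The reason is Dini's argument. Suppose that $\xi\ge0$ and $H_s\xi\to D\xi$ weakly. The vectors $H_s\xi-D\xi$ decrease by \eqref{difference}, and they are positive because $Y_+$ is weakly closed. By Mazur's theorem, some finite convex combination of them has norm less than a given $\varepsilon>0$. This combination dominates $H_s\xi-D\xi$ for all large $s$, so the convergence holds in norm.
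\end{remark}

\section{Application}\label{Sec4}

We deduce the generation result of \cite[Theorem 4.3]{El}; see also \cite{BBH,HMR}. The setting is that of Greiner \cite{Gr}. Let $X$ and $\partial X$ be Banach lattices, and let $A_m:D(A_m)\subset X\to X$ and $G,\Gamma:D(A_m)\to\partial X$ be linear. Assume that $A:=A_m|_{\ker G}$ generates a $C_0$-semigroup, that $G$ is surjective, and that the Dirichlet operators
\[
Q_\mu:=\big(G|_{\ker(\mu-A_m)}\big)^{-1},\qquad\mu>\omega_0(A),
\]
belong to $\calL(\partial X,X)$. Put $B:=(\mu-A_{-1})Q_\mu$, which does not depend on $\mu$, and $C:=\Gamma|_{D(A)}$.

\begin{corollary}
Suppose that $(A,B,C)$ is the triplet of a positive $L^p$-well-posed strongly regular system with transfer function $H_\mu=\Gamma Q_\mu$ and feedthrough zero. Suppose also that $I_{\partial X}$ is a positive admissible feedback operator. Then the restriction of $A_m$ to $\{x\in D(A_m):Gx=\Gamma x\}$ generates a positive $C_0$-semigroup, for which $JB$ is a positive $L^p$-admissible control operator.
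\end{corollary}

\begin{proof}
By Theorem \ref{main} with $K=I$ and Remark \ref{triplet}, it suffices to show that this restriction is $A^K$. We have $D(A_m)=D(A)+Q_\mu\partial X$, because $x-Q_\mu Gx\in\ker G$ for $x\in D(A_m)$. Lemma \ref{open} gives $C_\Lambda Q_\mu=\Gamma Q_\mu$, so $C_\Lambda$ extends $\Gamma$. For $x\in\W$,
\[
A_{-1}x+BC_\Lambda x=\mu x-(\mu-A_{-1})(x-Q_\mu C_\Lambda x).
\]
This vector lies in $X$ exactly when $x-Q_\mu C_\Lambda x\in D(A)$, that is, when $x\in D(A_m)$ and $Gx=\Gamma x$. In that case it equals $A_mx$, since $(\mu-A_m)Q_\mu=0$. Now apply Theorem \ref{main}(iv).
\end{proof}

\section{Conclusion}

For a positive strongly regular system with a positive admissible feedback, the positivity of the closed loop is visible directly from its trajectories. Once it is known, the inequality $(n+1)P^n\le L^2$ inverts $I-DK$, and the remaining assertions are limits of the transformed equations. This proves the feedback theorem on arbitrary Banach lattices, for $1\le p<\infty$, with no additional spectral hypothesis.

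\end{document}
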